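# Antithetic Variates with Mean Slopes: Sharp Inequalities and Applications

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hashemi, Lee, and Makur showed that antithetic sampling of a monotone function of $d$ i.i.d. inputs produces a covariance of at most $-c^2\tau d$, where $\tau$ is the antithetic index of the inputs and $c$ is the smallest slope of the function. This guarantee disappears if the function is flat anywhere. We show that minimum slopes can be replaced by square-root means of slopes with no loss in the constant. The resulting inequality holds for every square-integrable monotone function of arbitrary independent inputs. It certifies a positive gain for every non-constant function, and it is an equality exactly for additive functions. The square-root mean is optimal: for symmetric inputs, it is the largest smooth quasi-arithmetic mean that can be used. For $p$-means, the best dimension-free constant equals $1$ if and only if $p\le 1/2$, and it is asymptotic to $e(1-p)$ as $p\to1$. The results follow from a reverse Efron–Stein inequality for monotone functions. We apply them to integration and stochastic optimization.**

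***Index Terms*—Antithetic variates, variance reduction, correlation inequalities, reverse hypercontractivity.**

## I. Introduction

An antithetic pair [1] consists of two evaluations of an integrand at inputs that have the same distribution but move in opposite directions. Let $\boldsymbol X\in\mathbb R^d$ have independent coordinates, and let $\boldsymbol X^*$ be obtained by reflecting the quantile level of each coordinate. Then

$$\operatorname{var}\left(\frac{g(\boldsymbol X)+g(\boldsymbol X^*)}{2}\right)=\frac{\operatorname{var}(g(\boldsymbol X))-\Gamma(g)}{2},\qquad \Gamma(g)\triangleq-\operatorname{cov}(g(\boldsymbol X),g(\boldsymbol X^*)).\tag{1}$$

Thus, $\Gamma(g)$ measures the gain over two independent evaluations. By Harris's inequality [2], it is non-negative when $g$ is *isotonic*, i.e., non-decreasing in each coordinate.

Hashemi, Lee, and Makur [3, Theorems 5 and 6] made this quantitative. Suppose the inputs are i.i.d. and non-atomic with antithetic index $\tau=-\operatorname{cov}(X_1,X_1^*)$. If $g$ is *$c$-strongly isotonic*, meaning that $g(\boldsymbol x)-g(\boldsymbol y)\ge c\|\boldsymbol x-\boldsymbol y\|_\infty$ whenever $\boldsymbol x\ge\boldsymbol y$, then

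$$\Gamma(g)\ge c^2\tau d.\tag{2}$$

Linear functions with equal coefficients attain (2), so the constant cannot be improved. The weakness of (2) is that $c$ is an infimum over the whole domain. For example, antithetic sampling divides the variance of the Euclidean norm on $(0,1)^d$ by about $8$ in high dimension, yet this function has no positive $c$. Relaxing strong isotonicity is among the problems left open in [3].

One would like to replace the smallest slope by an average slope. The arithmetic mean does not work, as it can overstate the gain by a factor of $d$. We show that the right average is the *square-root mean* $(\mathbb E[\sqrt Y])^2$. For standard Gaussian inputs, for instance, every square-integrable isotonic function satisfies

$$\Gamma(g)\ge\sum_{i=1}^d\Big(\mathbb E\big[\sqrt{\partial_i g(\boldsymbol X)}\big]\Big)^4 .$$

### A. Main Contributions

1) We prove a reverse Efron–Stein inequality for two isotonic functions of arbitrary independent real variables (Theorem 1).
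2) We deduce our main result, a lower bound on $\Gamma(g)$ that contains (2) and needs neither strong isotonicity nor non-atomic or identically distributed inputs. We also determine its equality cases (Theorem 2).
3) We give versions in terms of partial derivatives for Gaussian and uniform inputs (Theorem 3).
4) We show that the square-root mean is optimal (Theorem 4). For larger exponents $p$, we find the best constant up to a factor $e^{1-p}$ (Theorem 5).
5) We apply the bounds to Monte Carlo integration (Proposition 6) and stochastic gradient descent (Proposition 7).

### B. Related Literature

General antithetic constructions are studied in [4], [5]. To our knowledge, (2) is the strongest earlier bound on $\Gamma(g)$ in terms of slopes that holds for general input distributions and is attained by linear functions.

A separate line of work quantifies Harris's inequality. It begins with Talagrand [6] and includes the results of Keller, Mossel, and Sen [7], Eldan [8], and Chang, Li, Wang, and Wang [9]. These bounds use arithmetic means of derivatives and lose logarithmic factors and absolute constants. They can be better than ours for indicator functions with small influences, but they do not recover (2). The idea of combining a covariance interpolation formula with Borell's reverse hypercontractive inequality [10] appears in [7]. Chang [11] used it to prove a conjectured spectral inequality for Boolean functions up to a factor of $2$.

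The work closest to our proof is that of Chang, Liu, and Liu [12], who removed this factor by an induction that couples restrictions with correlation $1/2$. The random ordering in Section III-B is their induction written out for a general product space. Their inequalities concern bounded functions of bits, with a lower bound that is homogeneous of degree two in each function. By working with square roots of increments, we obtain a scale-invariant inequality that contains both [12, Theorem 1.1] and (2).

We also need reverse hypercontractivity on arbitrary product spaces, which was established by Mossel, Oleszkiewicz, and Sen [13]. At exponent $1/2$, their Theorem 1.12 allows correlation up to $4/9$, whereas our argument requires $1/2$. Lemma 8 gives a direct proof with Borell's constant for every pair of equal exponents. Finally, the telescoping covariance identity that we use is standard; see, e.g., Chatterjee [14].

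### C. Outline

Section II states the results. Section III proves the covariance inequality, Section IV proves the antithetic inequalities, Section V proves their optimality, and Section VI treats the applications. Section VII lists the remaining questions. Two elementary facts are verified in the appendices.

## II. Main Results

### A. Preliminaries

Let $U_1,\dots,U_d$ be i.i.d. $\mathsf{Unif}(0,1)$, and let $Q_i:(0,1)\to\mathbb R$ be arbitrary quantile functions. We set

$$X_i=Q_i(U_i),\qquad X_i^*=Q_i(1-U_i).$$

For a non-atomic distribution, $X_i^*$ is the image of $X_i$ under the antithetic map of [3]. Functions of $\boldsymbol X$ are Borel and are defined on $\mathcal X=\prod_i\mathcal X_i$, where $\mathcal X_i$ is the range of $Q_i$. A prime denotes an independent copy. We write $\boldsymbol X_{-i}$ for $\boldsymbol X$ without coordinate $i$. When $i$ is understood, $g(s,\boldsymbol w)$ is the value of $g$ with $s$ in coordinate $i$ and $\boldsymbol w$ elsewhere. For a real random variable $Y$ and $p>0$, let $\|Y\|_p=(\mathbb E[|Y|^p])^{1/p}$.

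If $X_i$ has a finite second moment, its antithetic index is

$$\tau_i\triangleq-\operatorname{cov}(X_i,X_i^*)=\tfrac12\mathbb E\big[|X_i-X_i'|\,|X_i^*-X_i'^*|\big].\tag{3}$$

The second equality holds because the two differences have opposite signs.

**Definition 1** (Mean increments)**.** For $g:\mathcal X\to\mathbb R$ and $s,t\in\mathcal X_i$, let

$$D_ig(s,t;\boldsymbol w)\triangleq|g(s,\boldsymbol w)-g(t,\boldsymbol w)|,\qquad \delta_i^pg(s,t)\triangleq\|D_ig(s,t;\boldsymbol X_{-i})\|_p .$$

For $s\ne t$, we call $D_ig(s,t;\boldsymbol w)/|s-t|$ a *slope* of $g$.

**Assumption 1** (Isotonic function)**.** The function $g:\mathcal X\to\mathbb R$ is isotonic, and $\mathbb E[g(\boldsymbol X)^2]<\infty$.

This is the only assumption in our main inequality. The next one serves for comparison with (2).

**Assumption 2** (Strong isotonicity in $p$-mean)**.** Each $X_i$ has a finite second moment, and there are constants $c_i\ge0$ such that $\delta_i^pg(s,t)\ge c_i|s-t|$ for all $i$ and all $s,t\in\mathcal X_i$.

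For such inputs, a $c$-strongly isotonic function satisfies Assumption 2 with $c_i=c$ for every $p$.

### B. A Reverse Efron–Stein Inequality

For square-integrable $f,h$ and $0<p\le2$, define the finite quantity

$$\mathcal E_p(f,h)\triangleq\frac12\sum_{i=1}^d\mathbb E\big[\delta_i^pf(X_i,X_i')\,\delta_i^ph(X_i,X_i')\big].$$

The Efron–Stein inequality [15] reads $\operatorname{var}(f(\boldsymbol X))\le\mathcal E_2(f,f)$. For isotonic functions, the same expression with a smaller exponent bounds covariances from below. Let

$$\kappa_p\triangleq\begin{cases}1,&0<p\le\frac12,\\[2pt] \max\left\{\frac{1-p}{p},\,(1-p)e^p\right\},&\frac12<p<1.\end{cases}$$

**Theorem 1** (Reverse Efron–Stein inequality)**.** *Let $f$ and $h$ satisfy Assumption 1.*

*(a) For every $p\in(0,1)$, we have $\operatorname{cov}(f(\boldsymbol X),h(\boldsymbol X))\ge\kappa_p\,\mathcal E_p(f,h)$. For $p=1$, this holds with $1/d$ in place of $\kappa_p$.*

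*(b) For each $j$, fix an orthonormal basis of the $L^2$ space of $X_j$ that begins with the constant $1$. Let $a_{i,\alpha}(s,t)$ and $b_{i,\alpha}(s,t)$ be the coefficients of $\sqrt{D_if(s,t;\cdot)}$ and $\sqrt{D_ih(s,t;\cdot)}$ in the product basis for $\boldsymbol X_{-i}$. Then*

$$\operatorname{cov}(f(\boldsymbol X),h(\boldsymbol X))\ge\frac12\sum_{i=1}^d\sum_\alpha\mathbb E\big[a_{i,\alpha}(X_i,X_i')^2\,b_{i,\alpha}(X_i,X_i')^2\big].$$

The proof is in Section III. In part (b), the constant basis function alone contributes $\mathcal E_{1/2}(f,h)$. For $\{0,1\}$-valued functions of fair bits, the square roots have no effect, and the right side of (b) is $4\sum_S|S|\hat f(S)^2\hat h(S)^2$ in Fourier–Walsh notation. That special case is [12, Theorem 1.1].

### C. Antithetic Variates

We now replace the two distances in (3) by mean increments of $g$.

**Definition 2** (Antithetic energy)**.** The *antithetic $p$-energy* of $g$ is

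$$\mathcal A_p(g)\triangleq\frac12\sum_{i=1}^d\mathbb E\big[\delta_i^pg(X_i,X_i')\,\delta_i^pg(X_i^*,X_i'^*)\big].$$

**Theorem 2** (Mean-slope antithetic inequality)**.** *Under Assumption 1,*

$$\Gamma(g)\ge\mathcal A_{1/2}(g).\tag{4}$$

*The right side is positive unless $g(\boldsymbol X)$ is a.s. constant. Equality holds if and only if $g(\boldsymbol X)=\sum_ig_i(X_i)$ a.s. for some univariate functions $g_i$. If Assumption 2 also holds with $p=1/2$, then*

$$\operatorname{cov}(g(\boldsymbol X),g(\boldsymbol X^*))\le-\sum_{i=1}^dc_i^2\tau_i.\tag{5}$$

The proof is in Section IV-A. Inequality (5) contains [3, Theorem 5]. Summing it over the components of a vector-valued function and using (1) gives [3, Theorem 6] under the same weaker hypothesis.

The bound deteriorates gradually when flat regions are present. Suppose that for each $i$ and $s\neq t$, the slope is at least $c$ with probability at least $\theta$ over $\boldsymbol X_{-i}$. Then (5) gives $\Gamma(g)\ge\theta^4c^2\sum_i\tau_i$, and (2) is the case $\theta=1$.

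For the two most common input distributions, a single expectation per coordinate suffices. The partial derivatives of an isotonic function exist almost everywhere, so no smoothness is assumed below.

**Theorem 3** (Gaussian and uniform inputs)**.** *Let $g$ satisfy Assumption 1.*

*(a) If the inputs are i.i.d. $\mathcal N(0,1)$, then*

$$\Gamma(g)\ge\sum_{i=1}^d\Big(\mathbb E\big[\sqrt{\partial_ig(\boldsymbol X)}\big]\Big)^4.$$

*(b) If the inputs are i.i.d. $\mathsf{Unif}(0,1)$, then*

$$\Gamma(g)\ge\frac1{12}\sum_{i=1}^d\Big(\mathbb E\big[6X_i(1-X_i)\sqrt{\partial_ig(\boldsymbol X)}\big]\Big)^4.$$

The proof is in Section IV-B. Both bounds are equalities for isotonic linear functions. The weight $6s(1-s)$ is the zero-bias density of the uniform distribution in the sense of [16].

### D. Optimality

The next result shows that no better mean is available in (5), even in two dimensions and for a fixed symmetric input distribution.

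**Theorem 4** (Optimality of the square-root mean)**.** *Let $X_1,X_2$ be i.i.d., symmetric, and non-constant, with finite variance and antithetic index $\tau$. Let $\varphi\in C^2(0,\infty)$ satisfy $\varphi'>0$. Suppose that $\Gamma(g)\ge2c^2\tau$ whenever $c>0$ and $g$ is an isotonic function, with slopes in a compact subset of $(0,\infty)$, such that*

$$\mathbb E\left[\varphi\left(\frac{D_ig(s,t;\boldsymbol X_{-i})}{|s-t|}\right)\right]\ge\varphi(c)\quad\text{for all }i\text{ and }s\ne t.\tag{6}$$

*Then $y\mapsto\varphi(y^2)$ is concave. Consequently, $\varphi^{-1}(\mathbb E[\varphi(Y)])\le\|Y\|_{1/2}$ for every random variable $Y$ with values in a compact subset of $(0,\infty)$.*

The proof is in Section V-A. Taking $\varphi(y)=y^p$ shows that (5) fails for every $p>1/2$. Larger exponents can still be used with a smaller constant. Let $K_p$ be the largest number such that $\Gamma(g)\ge K_p\mathcal A_p(g)$ in every dimension, for all input distributions, and for all $g$ satisfying Assumption 1.

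**Theorem 5** (Best constants for $p$-means)**.** *We have $K_p=1$ for $0<p\le1/2$. For $1/2<p<1$,*

$$\kappa_p\le K_p\le\inf_{\lambda>0}\frac{e^\lambda-1}{\lambda e^{p\lambda}}<\min\{1,\,e(1-p)\}.$$

*In particular, $K_p/(1-p)\to e$ as $p\uparrow1$. For $p=1$, the best constant in dimension $d$ is $1/d$.*

The proof is in Section V-B. The examples used there satisfy Assumption 2 with equality, so the upper bounds also apply when $\mathcal A_p(g)$ is replaced by $\sum_ic_i^2\tau_i$.

### E. Application to Monte Carlo Integration

By (1) and (4), the average of $n$ independent antithetic pairs has variance at most $(\operatorname{var}(g(\boldsymbol X))-\mathcal A_{1/2}(g))/(2n)$. For the example in Section I, this accounts for the entire gain in high dimension.

**Proposition 6** (Mean distance to a corner of the cube)**.** *Let $g$ be the Euclidean norm and let $\boldsymbol X$ be uniform on $(0,1)^d$. Then*

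$$\Gamma(g)\ge\mathcal A_{1/2}(g)\ge\frac{7d}{120(d+2)}.$$

*As $d\to\infty$, we have $\Gamma(g)\to7/120$ and $\operatorname{var}(g(\boldsymbol X))\to8/120$.*

The proof is in Section VI-A.

### F. Application to Stochastic Optimization

Let $F:\mathbb R^q\to\mathbb R$ be bounded below and have an $L$-Lipschitz gradient. Let $\boldsymbol G(\boldsymbol y,\boldsymbol X)$ be an unbiased estimator of $\nabla F(\boldsymbol y)$ whose component variances sum to at most $\sigma^2$. The antithetic gradient method of [3] draws independent copies $\boldsymbol X_t$ of $\boldsymbol X$ and sets

$$\boldsymbol y_{t+1}=\boldsymbol y_t-\frac\eta2\big(\boldsymbol G(\boldsymbol y_t,\boldsymbol X_t)+\boldsymbol G(\boldsymbol y_t,\boldsymbol X_t^*)\big).$$

**Proposition 7** (Antithetic gradient descent)**.** *Suppose that for every $\boldsymbol y$, the components $G_j(\boldsymbol y,\cdot)$ are isotonic and $\sum_j\mathcal A_{1/2}(G_j(\boldsymbol y,\cdot))\ge A$. If $0<\eta\le1/L$, then, with $|\cdot|$ denoting the Euclidean norm,*

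$$\frac1T\sum_{t=1}^T\mathbb E\big[|\nabla F(\boldsymbol y_t)|^2\big]\le\frac{2(F(\boldsymbol y_1)-\inf F)}{T\eta}+\frac{L\eta(\sigma^2-A)}2.$$

The proof, in Section VI-B, is the usual descent argument. For i.i.d. inputs, the value $A=c^2\tau qd$ of [3, Theorem 14] is available as soon as each component satisfies Assumption 2 with $p=1/2$ and $c_i=c$.

## III. Proof of the Reverse Efron–Stein Inequality

### A. Resampling Inequalities

**Lemma 8** (Resampling independent blocks)**.** *Let $\boldsymbol Y=(Y_1,\dots,Y_m)$ consist of independent random vectors. Form $\tilde{\boldsymbol Y}$ by replacing each $Y_j$, independently with probability $r\in(0,1)$, by an independent copy.*

*(a) For all non-negative functions $u,v$,*

$$\mathbb E[u(\boldsymbol Y)v(\tilde{\boldsymbol Y})]\ge\|u(\boldsymbol Y)\|_r\|v(\boldsymbol Y)\|_r.$$

*(b) Let $r=1/2$. If square-integrable functions $a,b$ have coefficients $a_\alpha,b_\alpha$ in a product of orthonormal bases for the blocks, then*

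$$\mathbb E[a(\boldsymbol Y)^2b(\tilde{\boldsymbol Y})^2]\ge\sum_\alpha a_\alpha^2b_\alpha^2.$$

*(c) Let $m=1$ and $r=1/2$, and let $u,v\ge0$ be square-integrable, with neither a.s. zero. Equality in (a) implies that both are a.s. constant.*

*Proof.* We first treat $m=1$ and omit the argument $Y_1$.

Part (a): By monotone convergence, we may assume that $u,v$ are bounded. The claim is trivial if either is a.s. zero, so we normalize $\mathbb E[u^r]=\mathbb E[v^r]=1$. Then $\mathbb E[u],\mathbb E[v]\ge1$. Appendix A shows that

$$x^r+y^r-2\le r^2(x+y-2)+r(1-r)(xy-1)\qquad(x,y\ge0).\tag{7}$$

Hence, the left side of (a) equals

$$\begin{aligned}(1-r)\mathbb E[uv]+r\,\mathbb E[u]\mathbb E[v]&\overset{\text{(i)}}\ge1+\mathbb E\big[(1-r)(uv-1)+r(u+v-2)\big]\\&\overset{\text{(ii)}}\ge1+\frac1r\mathbb E[u^r+v^r-2]=1,\end{aligned}$$

where (i) uses $(\mathbb E[u]-1)(\mathbb E[v]-1)\ge0$ and (ii) uses (7).

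Part (b): Jensen's inequality and Parseval's identity give

$$\begin{aligned}\frac{\mathbb E[a^2b^2]+\mathbb E[a^2]\mathbb E[b^2]}2&\ge\frac12\Big(\sum_ka_kb_k\Big)^2+\frac12\sum_ka_k^2\sum_lb_l^2\\&=\sum_ka_k^2b_k^2+\frac12\sum_{k<l}(a_kb_l+a_lb_k)^2.\end{aligned}\tag{8}$$

Part (c): Apply (8) to $a=\sqrt u$ and $b=\sqrt v$, in a basis whose element of index $0$ is the constant $1$. Then $a_0,b_0>0$ and $a_0^2b_0^2=\|u\|_{1/2}\|v\|_{1/2}$. Equality forces $a_kb_k=0$ and $a_0b_k+a_kb_0=0$ for all $k\ge1$. Therefore, $a_k=b_k=0$ for all $k\ge1$.

Parts (a) and (b) extend to $m>1$ by induction. Condition on $(Y_m,\tilde Y_m)$ and apply the inductive hypothesis to the other blocks. For (a), finish by applying the case $m=1$ to $y\mapsto\|u(\cdot,y)\|_r$ and $y\mapsto\|v(\cdot,y)\|_r$. For (b), apply the case $m=1$ to each pair of corresponding coefficients of $a(\cdot,y)$ and $b(\cdot,y)$, viewed as functions of $y$, and sum. □

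### B. Proof of Theorem 1

*Proof.* **Step 1: A covariance identity.** For $S\subseteq\{1,\dots,d\}$, let $\boldsymbol X^S$ have coordinates $X_j$ for $j\in S$ and $X_j'$ otherwise. Put $\Phi(S)=\mathbb E[f(\boldsymbol X)h(\boldsymbol X^S)]$, so that the covariance is $\Phi(\{1,\dots,d\})-\Phi(\varnothing)$. For $i\notin S$,

$$\begin{aligned}&\Phi(S\cup\{i\})-\Phi(S)\\&\quad\overset{\text{(i)}}=\tfrac12\mathbb E\Big[\big(f(X_i,\boldsymbol X_{-i})-f(X_i',\boldsymbol X_{-i})\big)\big(h(X_i,\boldsymbol X^S_{-i})-h(X_i',\boldsymbol X^S_{-i})\big)\Big]\\&\quad\overset{\text{(ii)}}=\tfrac12\mathbb E\big[D_if(X_i,X_i';\boldsymbol X_{-i})\,D_ih(X_i,X_i';\boldsymbol X^S_{-i})\big],\end{aligned}$$

where (i) follows by exchanging $X_i$ and $X_i'$, and (ii) holds because $f$ and $h$ are isotonic.

Take any random ordering of $\{1,\dots,d\}$ that is independent of $(\boldsymbol X,\boldsymbol X')$, and let $S_i$ be the set of predecessors of $i$. Telescoping along the ordering gives

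$$\operatorname{cov}(f(\boldsymbol X),h(\boldsymbol X))=\frac12\sum_{i=1}^d\mathbb E[J_i(X_i,X_i')],\qquad J_i(s,t)\triangleq\mathbb E\big[u(\boldsymbol X_{-i})\,v(\boldsymbol X_{-i}^{S_i})\big],\tag{9}$$

where $u=D_if(s,t;\cdot)$ and $v=D_ih(s,t;\cdot)$. These two functions are square-integrable for almost every $(s,t)$. We fix such a pair and bound $J_i(s,t)$ for several orderings.

**Step 2: Inserting at either end.** Let $1/2\le p<1$. Insert $1,2,\dots,d$ successively into a list. Each index independently goes to the front with probability $1-p$ and to the back with probability $p$. Each $j>i$ then belongs to $S_i$ with probability $1-p$. The block $\{1,\dots,i-1\}$ lies entirely in $S_i$ with probability $p$, and is otherwise disjoint from $S_i$. All these events are independent.

When $p=1/2$, this is the resampling in Lemma 8 with $r=1/2$ and blocks

$$(X_1,\dots,X_{i-1}),\ X_{i+1},\ \dots,\ X_d.$$

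Lemma 8(b), applied to $\sqrt u$ and $\sqrt v$, proves part (b) of the theorem. In particular,

$$J_i(s,t)\ge\|u\|_{1/2}\|v\|_{1/2}.\tag{10}$$

This proves part (a) for $p=1/2$, and hence for $p\le1/2$ by the monotonicity of power means.

When $p>1/2$, the first block is kept and resampled with probabilities $(p,1-p)$. This pair is entrywise at least $\frac{1-p}p(1-p,p)$. Since $u,v\ge0$, Lemma 8(a) with $r=p$ gives $J_i(s,t)\ge\frac{1-p}p\|u\|_p\|v\|_p$.

**Step 3: A uniformly random ordering.** Let $1/2<p<1$, and order the indices by i.i.d. uniform times. Given that the time of $i$ is $1-r$, every other coordinate is resampled independently with probability $r$. By Lemma 8(a),

$$J_i(s,t)\ge\int_0^1\|u\|_r\|v\|_r\,\mathrm dr.$$

We may assume that neither function is a.s. zero. By Hölder's inequality, $\log(\|u\|_r\|v\|_r)$ is a finite convex function of $1/r\in(1,\infty)$. A supporting line at $1/p$ gives $\gamma\in\mathbb R$ such that

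$$\|u\|_r\|v\|_r\ge\|u\|_p\|v\|_p\,e^{\gamma(1/r-1/p)}.$$

Let $k=1/(1-p)$, and consider the probability density $w(r)=kr^{k-1}$ on $(0,1)$. It satisfies $\int w(r)r^{-1}\,\mathrm dr=1/p$ and $\int w\log w=-\log(1-p)-p$. Jensen's inequality with respect to $w$ yields

$$\int_0^1e^{\gamma(1/r-1/p)}\,\mathrm dr\ge\exp\left(\int_0^1\Big(\frac\gamma r-\frac\gamma p-\log w(r)\Big)w(r)\,\mathrm dr\right)=(1-p)e^p.$$

Together with (9) and Step 2, this proves part (a) for $p<1$.

**Step 4: The case $p=1$.** Use a fixed ordering in which $i$ comes first. Then $J_i(s,t)=\|u\|_1\|v\|_1$, and the other terms in (9) are non-negative. Averaging the resulting bound over $i$ gives the constant $1/d$. □

## IV. Proofs of Antithetic Inequalities

### A. Proof of Theorem 2

For the equality cases we use the following fact, which is verified in Appendix B.

**Lemma 9** (Two equivalence relations)**.** *If the union of two Borel equivalence relations on $(0,1)$ has full Lebesgue measure in $(0,1)^2$, then one of them has full measure.*

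*Proof of Theorem 2.* On $(0,1)^d$ with uniform inputs $\boldsymbol U$, define

$$f(\boldsymbol z)=g(Q_1(z_1),\dots,Q_d(z_d)),\qquad h(\boldsymbol z)=-f(\boldsymbol1-\boldsymbol z).$$

Both functions satisfy Assumption 1. Since $\boldsymbol1-\boldsymbol U_{-i}$ is uniform, we have $\delta_i^ph(s,t)=\delta_i^pf(1-s,1-t)$. Consequently,

$$\operatorname{cov}(f(\boldsymbol U),h(\boldsymbol U))=\Gamma(g),\qquad\mathcal E_p(f,h)=\mathcal A_p(g).\tag{11}$$

Theorem 1(a) now gives (4). Under Assumption 2 with $p=1/2$, identity (3) gives $\mathcal A_{1/2}(g)\ge\sum_ic_i^2\tau_i$, which proves (5).

*Positivity.* Let $\mathbb E_i$ denote integration over $U_i$. For fixed $i$, define three relations on $(0,1)$:

- $(s,t)\in N$ if $f(s,\boldsymbol U_{-i})=f(t,\boldsymbol U_{-i})$ a.s.;
- $(s,t)\in N^*$ if $(1-s,1-t)\in N$;
- $(s,t)\in C$ if $f(s,\boldsymbol U_{-i})-f(t,\boldsymbol U_{-i})$ is a.s. constant.

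These are equivalence relations, and they are Borel by Fubini's theorem. Moreover, $N\subseteq C$, and $N$ and $N^*$ have the same measure.

If $\mathcal A_{1/2}(g)=0$, then $N\cup N^*$ has full measure. By Lemma 9, so does $N$. Hence $f=\mathbb E_if$ a.s. for every $i$, and $f$ is a.s. constant.

*Equality.* If $g$ is a.s. additive, then the functions $u,v$ in (9) are a.s. constant for almost every $(s,t)$. So (10) and (4) are equalities.

Conversely, suppose that (4) is an equality, and fix $i$. Relabel the coordinates so that $i$ is inserted last in Step 2. The other coordinates then form a single block, and (10) must be an equality for almost every $(s,t)$. By Lemma 8(c), either $u$ is a.s. constant or $v$ is a.s. zero. The sign of an increment of $f$ is determined by $s-t$, so $C\cup N^*$ has full measure. Lemma 9 shows that $C$ or $N^*$ has full measure, and in both cases $C$ does.

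Thus, $f(U_i,\boldsymbol U_{-i})-f(U_i',\boldsymbol U_{-i})$ is a.s. a function of $(U_i,U_i')$. Integrating over $U_i'$ shows that $f-\mathbb E_if$ is a function of $U_i$ alone. In the orthogonal Hoeffding decomposition $f=\sum_Sf_S$ (see [15]), we have $f-\mathbb E_if=\sum_{S\ni i}f_S$. Since $i$ was arbitrary, $f_S=0$ whenever $|S|\ge2$. Each remaining term $f_{\{i\}}=\mathbb E[g(\boldsymbol X)\mid U_i]-\mathbb E[g(\boldsymbol X)]$ is a function of $X_i$, so $g$ is a.s. additive. □

### B. Proof of Theorem 3

*Proof.* In each part, we split the inputs into independent summands and apply Theorem 2 to the summands.

Part (a): For $m\ge2$, write $X_i=m^{-1/2}\sum_{k=1}^mZ_{ik}$ with i.i.d. standard Gaussian $Z_{ik}$. Reflecting all the $Z_{ik}$ reflects $\boldsymbol X$, so $\Gamma(g)$ is unchanged when $g$ is viewed as a function of these $md$ variables. The square-root mean increment in $Z_{ik}$ between $z$ and $z'$ is $m^{-1/2}\rho_{i,m}(z,z')$, where

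$$\sqrt{\rho_{i,m}(z,z')}=\mathbb E\int_{\mathbb R}\left(\sqrt m\,D_ig\Big(s+\tfrac z{\sqrt m},s+\tfrac{z'}{\sqrt m};\boldsymbol X_{-i}\Big)\right)^{1/2}\phi_m(s)\,\mathrm ds$$

and $\phi_m$ is the $\mathcal N(0,1-1/m)$ density. Theorem 2 gives

$$\Gamma(g)\ge\frac12\sum_{i=1}^d\mathbb E\big[\rho_{i,m}(Z,Z')\,\rho_{i,m}(-Z,-Z')\big]$$

for independent standard Gaussian $Z,Z'$.

Wherever $\partial_ig$ exists, the expression under the square root in the integral tends to $|z-z'|\,\partial_ig(s,\boldsymbol X_{-i})$. Also, $\phi_m$ tends pointwise to the standard Gaussian density. Fatou's lemma therefore gives

$$\liminf_{m\to\infty}\rho_{i,m}(z,z')\ge|z-z'|\Big(\mathbb E\big[\sqrt{\partial_ig(\boldsymbol X)}\big]\Big)^2.$$

A second application of Fatou's lemma, with $\mathbb E[(Z-Z')^2]=2$, proves the claim.

Part (b): Write $X_i=\sum_{k=1}^m2^{-k}B_{ik}+2^{-m}V_i$ with independent fair bits $B_{ik}$ and uniform variables $V_i$. Their antithetic counterparts are a.s. $1-B_{ik}$ and $1-V_i$, which together produce $1-X_i$. Let

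$$R_{ik}=X_i-2^{-k}B_{ik},\qquad W_{ik}=R_{ik}+2^{-k}V,\qquad\beta_{ik}=\mathbb E\big[\sqrt{\partial_ig(W_{ik},\boldsymbol X_{-i})}\big],$$

where $V$ is another independent uniform variable. The number $\beta_{ik}$ does not depend on $m\ge k$.

The increment of a non-decreasing function is at least the integral of its derivative. By this and Jensen's inequality, the square-root mean increment of $g$ in the bit $B_{ik}$ is at least $2^{-k}\beta_{ik}^2$. Two fair bits differ with probability $1/2$, so this bit contributes at least $\frac14 4^{-k}\beta_{ik}^4$ to the right side of (4). Discarding the contributions of the $V_i$ and letting $m\to\infty$ gives

$$\Gamma(g)\ge\frac1{12}\sum_{i=1}^d\sum_{k\ge1}3\cdot4^{-k}\beta_{ik}^4\ge\frac1{12}\sum_{i=1}^d\Big(\sum_{k\ge1}3\cdot4^{-k}\beta_{ik}\Big)^4.$$

The last step is Jensen's inequality, since the weights $3\cdot4^{-k}$ sum to one.

It remains to identify the mixture of the laws of the $W_{ik}$ with these weights. For $\psi\in C^1[0,1]$,

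$$\int_0^1\frac{s(1-s)}2\psi'(s)\,\mathrm ds\overset{\text{(i)}}=\operatorname{cov}(X_i,\psi(X_i))\overset{\text{(ii)}}=\frac14\sum_{k\ge1}4^{-k}\,\mathbb E[\psi'(W_{ik})],$$

where (i) is integration by parts, and (ii) uses the binary expansion of $X_i$ and

$$\operatorname{cov}(B_{ik},\psi(X_i))=\tfrac14\mathbb E[\psi(R_{ik}+2^{-k})-\psi(R_{ik})].$$

Since $\psi'$ is an arbitrary continuous function, the mixture has density $6s(1-s)$, as required. □

## V. Proofs of Optimality Results

### A. Proof of Theorem 4

*Proof.* Center the inputs at zero. Then $\boldsymbol X^*=-\boldsymbol X$ a.s. and $\tau=\mathbb E[X_1^2]>0$. Suppose that $y\mapsto\varphi(y^2)$ is not concave. Its second derivative is $2\varphi'(y^2)+4y^2\varphi''(y^2)$, so there is $b>0$ with

$$\alpha\triangleq-\frac{b\varphi''(b)}{\varphi'(b)}<\frac12.$$

Choose $\beta$ with $\max\{\alpha,0\}<\beta<1/2$. Let $\ell(x)=\max\{-M,\min\{x,M\}\}$, with $M$ so large that $\omega\triangleq\mathbb E[\ell(X_1)^2]>2\beta\tau$. For small $\varepsilon>0$, set

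$$g(x_1,x_2)=b\big(x_1+x_2+\varepsilon\ell(x_1)\ell(x_2)\big),\qquad c=b\big(1-\tfrac12\beta\omega\varepsilon^2\big).$$

The slope in coordinate $i$ between $s$ and $t$ is $b(1+\varepsilon\theta\ell(X_{3-i}))$, where $\theta=(\ell(s)-\ell(t))/(s-t)\in[0,1]$. For $\varepsilon<1/M$, the function $g$ is isotonic and its slopes lie in a compact subset of $(0,\infty)$. Since $\mathbb E[\ell(X_1)]=0$, Taylor's theorem gives, uniformly in $\theta$,

$$\begin{aligned}\mathbb E\big[\varphi\big(b(1+\varepsilon\theta\ell(X_1))\big)\big]&=\varphi(b)-\tfrac12\alpha\theta^2\,b\varphi'(b)\,\omega\varepsilon^2+o(\varepsilon^2),\\ \varphi(c)&=\varphi(b)-\tfrac12\beta\,b\varphi'(b)\,\omega\varepsilon^2+o(\varepsilon^2).\end{aligned}$$

As $\alpha\theta^2\le\max\{\alpha,0\}<\beta$, condition (6) holds for small $\varepsilon$. On the other hand,

$$\Gamma(g)=b^2(2\tau-\omega^2\varepsilon^2)<b^2(2\tau-2\beta\tau\omega\varepsilon^2)\le2c^2\tau,$$

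which contradicts the hypothesis. The final assertion is Jensen's inequality for $y\mapsto\varphi(y^2)$ and the variable $\sqrt Y$. □

### B. Proof of Theorem 5

*Proof.* All the lower bounds follow from Theorem 1(a) and (11). Linear functions show that $K_p\le1$.

For the other upper bounds, take i.i.d. inputs in $[-1,1]$ that are symmetric about zero and have variance $\tau>0$. For $0<\varepsilon\le1$, the function $g(\boldsymbol x)=\prod_i(1+\varepsilon x_i)$ is isotonic. It satisfies $\delta_i^pg(s,t)=c|s-t|$ with $c=\varepsilon\|1+\varepsilon X_1\|_p^{d-1}$. Hence,

$$\Gamma(g)=1-(1-\varepsilon^2\tau)^d,\qquad\mathcal A_p(g)=c^2\tau d.\tag{12}$$

Fix $\lambda>0$, put $\varepsilon^2=\lambda/(\tau d)$, and let $d\to\infty$. Since $\|1+\varepsilon X_1\|_p=1-\frac12(1-p)\tau\varepsilon^2+O(\varepsilon^3)$, we obtain

$$K_p\le\lim_{d\to\infty}\frac{\Gamma(g)}{\mathcal A_p(g)}=\frac{1-e^{-\lambda}}{\lambda e^{-(1-p)\lambda}}=\frac{e^\lambda-1}{\lambda e^{p\lambda}}.$$

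Near zero, this expression is $1+(\frac12-p)\lambda+O(\lambda^2)$, so its infimum is less than $1$ when $p>1/2$. At $\lambda=1/(1-p)$, it is less than $e(1-p)$. The asymptotic formula follows because $\kappa_p\ge(1-p)e^p$.

Finally, take $p=1$, $\varepsilon=1$, and inputs uniform on $\{-1,1\}$. Then (12) gives $\Gamma(g)=1$ and $\mathcal A_1(g)=d$. □

## VI. Proofs of Application Results

### A. Proof of Proposition 6

*Proof.* For $s,t\in(0,1)$,

$$D_ig(s,t;\boldsymbol w)=\frac{|s^2-t^2|}{g(s,\boldsymbol w)+g(t,\boldsymbol w)}\ge\frac{|s^2-t^2|}{2\sqrt{1+|\boldsymbol w|^2}}.$$

We have $\mathbb E[1+|\boldsymbol X_{-i}|^2]=(d+2)/3$, and $y\mapsto y^{-1/4}$ is convex. Thus, $\delta_i^{1/2}g(s,t)\ge\frac12\sqrt{3/(d+2)}\,|s^2-t^2|$. The antithetic index of $X_i^2$ is $\frac19-\frac1{30}=\frac7{90}$. Applying (3) to $X_i^2$ gives

$$\mathcal A_{1/2}(g)\ge d\cdot\frac3{4(d+2)}\cdot\frac7{90}=\frac{7d}{120(d+2)}.$$

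For the limits, put $\mu=\sqrt{d/3}$ and $S=\sum_i(X_i^2-\frac13)=g(\boldsymbol X)^2-\mu^2$. Then

$$\left|g(\boldsymbol X)-\mu-\frac S{2\mu}\right|=\frac{(g(\boldsymbol X)-\mu)^2}{2\mu}\le\frac{S^2}{2\mu^3}.$$

The right side tends to zero in $L^2$ because $\mathbb E[S^4]=O(d^2)$. The additive function $S/(2\mu)$ has variance $\frac34\cdot\frac4{45}=\frac8{120}$ and gain $\frac34\cdot\frac7{90}=\frac7{120}$, which gives both limits. □

### B. Proof of Proposition 7

*Proof.* Given $\boldsymbol y_t$, the averaged gradient is unbiased. By (1) and (4), its component variances sum to at most $(\sigma^2-A)/2$. Smoothness and $\eta\le1/L$ then give

$$\mathbb E[F(\boldsymbol y_{t+1})\mid\boldsymbol y_t]\le F(\boldsymbol y_t)-\frac\eta2|\nabla F(\boldsymbol y_t)|^2+\frac{L\eta^2(\sigma^2-A)}4.$$

Take expectations, sum over $t$, and divide by $T\eta/2$. □

## VII. Conclusion

The strong antithetic variance reduction inequality of [3] holds, with its original constant, for square-root means of slopes. In the form (4), it applies to every square-integrable isotonic function and is exact precisely for additive ones. No larger exponent preserves the constant.

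Two questions remain open. For $1/2<p<1$, we have determined $K_p$ only up to a factor $e^{1-p}$. Also, Theorem 4 concerns symmetric inputs, so a particular asymmetric distribution might allow a larger exponent in (5).

## Appendix A: Proof of Inequality (7)

Let $I=\int_0^\infty t^{-r}(1+t)^{-1}\,\mathrm dt=\pi/\sin(\pi r)$. Scaling and integration by parts give

$$\int_0^\infty\log(1+tx)\,t^{-r-1}\,\mathrm dt=\frac Irx^r\qquad(x\ge0).$$

Therefore,

$$\begin{aligned}\frac Ir(x^r+y^r-2)&=\int_0^\infty\log\left(\frac{(1+tx)(1+ty)}{(1+t)^2}\right)t^{-r-1}\,\mathrm dt\\&\overset{\text{(i)}}\le\int_0^\infty\frac{t(x+y-2)+t^2(xy-1)}{(1+t)^2}\,t^{-r-1}\,\mathrm dt\\&\overset{\text{(ii)}}=rI(x+y-2)+(1-r)I(xy-1),\end{aligned}$$

where (i) uses $\log z\le z-1$, and (ii) uses the beta integrals $B(1-r,1+r)=rI$ and $B(2-r,r)=(1-r)I$. Multiplying by $r/I$ proves (7). □

## Appendix B: Proof of Lemma 9

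First suppose that two equivalence relations $R_1,R_2$ together contain every pair of points of a set, and that $(x,y)\notin R_1$. Then $(x,y)\in R_2$. Every point is $R_1$-inequivalent to at least one of $x,y$, so it is $R_2$-equivalent to both. Hence, $R_2$ contains every pair.

Now let $R_1,R_2$ be as in the lemma, and let $T_1,T_2,\dots$ be i.i.d. uniform. Almost surely, every pair $(T_j,T_k)$ lies in $R_1\cup R_2$, so one of the two relations contains all these pairs. However, a relation of measure less than one a.s. misses some of the independent pairs $(T_{2k-1},T_{2k})$. Thus, at least one of $R_1,R_2$ has full measure. □
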